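# Coupled Thompson Sampling for Linear Contextual Bandits with Correlated Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise-adaptive algorithms for linear contextual bandits pay for the total variance $\sum_t\sigma_t^2$ of martingale noise. We ask what replaces this quantity when the noise is correlated across rounds, assuming that neither the noise nor the decision sets react to the agent. For Gaussian noise with a known covariance $\Sigma\succ0$, we show that the minimax regret is governed by the largest independent heteroscedastic noise that can be split off from $\Sigma$. Up to factors polylogarithmic in the horizon $T$ and in $1/\lambda_{\min}(\Sigma)$, our bounds in dimension $d\le T$ are within $\sqrt d$ of each other for every $\Sigma$, and they match whenever the noise comes from a possibly time-varying linear system of bounded order. The upper bound is attained by a Thompson sampling-style algorithm whose randomization is coupled across rounds through semidefinite duality. In fixed dimension, one version of it is minimax optimal up to logarithms for all stationary Gaussian noises of variance at most one, without knowing the spectrum. By contrast, exact Thompson sampling with independent draws can suffer regret $\Omega(\sqrt T)$ where the minimax regret is an arbitrarily small power of $T$.

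## 1 Introduction

In a linear contextual bandit, an agent repeatedly picks a vector from a changing decision set and observes a noisy linear reward. How much the noise must cost is a basic question. Xu et al. (2023) gave a Thompson sampling (TS) algorithm with regret $\widetilde{\mathcal O}(d^{3/2}+d^{3/2}\sqrt{\sum_t\sigma_t^2})$ for unknown variances $\sigma_t^2$, and the optimistic method of Zhao et al. (2023) achieves $\widetilde{\mathcal O}(d+d\sqrt{\sum_t\sigma_t^2})$. These bounds interpolate between noisy and deterministic rewards.

Two questions remain. First, heteroscedastic martingale noise has a diagonal covariance matrix, whereas drift, seasonality and reporting errors produce general ones. What plays the role of $\sum_t\sigma_t^2$ then? Second, the guarantee of Xu et al. comes from stratified elimination rather than from the posterior sample. Can the sampling itself help against noise?

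The two questions have a common answer. TS prescribes the law of each sample but leaves the joint law across rounds free. If the agent correlates its exploration according to a matrix $C$, it can read off the result at a noise cost $\langle C,\Sigma\rangle$. Minimizing this cost is a semidefinite program. Its dual asks for the largest diagonal matrix below $\Sigma$, that is, for the largest heteroscedastic noise hidden in the given one. This yields the lower bound.

**Main contributions.** All upper bounds allow arbitrary compact decision sets in the unit ball, provided that the sets and the noise do not react to the agent.

- For Gaussian noise with known covariance $\Sigma\succ0$ and $d\le T$, we prove that the minimax regret satisfies
$$d+\frac{\Gamma(\Sigma)}{\min\{\sqrt d,\,1+p\}}\ \lesssim\ \mathcal R^*(\Sigma)\ \le\ \widetilde{\mathcal O}\big(d+\Gamma(\Sigma)\big)$$
(Theorem 5.3). Here $\Gamma$ measures the independent part of the noise, $p$ is the rank of the covariance between past and future, and the logarithms involve $1/\lambda_{\min}(\Sigma)$.

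- We propose `LinCoTS`. On every noise sequence, it competes with the best coupling in any finite dictionary, with high probability (Theorem 5.1). For one fixed dictionary and fixed $d$, it is minimax optimal up to logarithms for every stationary Gaussian noise of variance at most one (Theorem 5.4).

- We show that exact TS with independent draws can miss these rates polynomially (Proposition 4.4). We also show that reactive decision sets bring back the total variance (Proposition 4.5).

**Notation.** We write $[n]=\{1,\dots,n\}$, $\|x\|_A^2=x^\top Ax$ and $\langle A,B\rangle=\operatorname{tr}(AB)$. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\operatorname{clip}_a$ is the projection onto $[-a,a]$. The symbols $\lesssim$ and $\mathcal O$ hide universal constants, and $\widetilde{\mathcal O}$ also hides polylogarithmic factors. Dyadic intervals are the subsets of $[T]$ of the form $\{i2^k+1,\dots,(i+1)2^k\}$. For an interval $W$, $\mathcal P(W)$ is its partition into maximal dyadic intervals.

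## 2 Related work

**Heteroscedastic linear bandits.** Kirschner and Krause (2018) studied heteroscedastic noise through information-directed sampling. The rate $\widetilde{\mathcal O}(d+d\sqrt{\sum_t\sigma_t^2})$ is due to Zhou and Gu (2022) for known variances and to Zhao et al. (2023) for unknown ones. He and Gu (2025) gave lower bounds for prescribed variance sequences. Zhao et al. (2026) improved on the total variance in the sample complexity of fixed action sets. None of these works treats correlated noise.

**Thompson sampling.** Linear TS was analyzed by Agrawal and Goyal (2013) and Abeille and Lazaric (2017). The feel-good posterior of Zhang (2022) removes its extra factor $\sqrt d$, and Li and Gu (2025) made this posterior variance-aware for revealed noise levels. Our feel-good sampler combines Zhang's idea with lazy resampling in the spirit of Geulen et al. (2010).

**Dependent noise.** Abélès et al. (2025) consider mixing noise with oblivious decision sets and obtain $\widetilde{\mathcal O}(\tau d\sqrt T)$ for geometric mixing time $\tau$. Semiparametric bandits use independent randomization to reach $\sqrt T$ regret under any bounded disturbance shared by the arms (Greenewald et al., 2017; Krishnamurthy et al., 2018). We borrow their use of randomization as an instrument. These works tolerate dependence, whereas we determine how much can be gained from it.

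**Other tools.** Placing a signal where the noise is weak is classical in communication and input design (Shannon, 1949; Goodwin and Payne, 1977). Splitting the largest diagonal off a covariance matrix is minimum trace factor analysis (Shapiro, 1982). We turn Gaussian vectors into signs by the truncated rounding of Charikar and Wirth (2004). Our estimator is a clipped online Newton step (Hazan et al., 2007; Wang et al., 2025), and it monitors its own residuals as in Zhao et al. (2023) and Xu et al. (2023). Our lower bounds use a Gaussian prior with spherical decision sets, following Rusmevichientong and Tsitsiklis (2010).

## 3 Preliminaries

### 3.1 Linear contextual bandits

Let $T\ge\max\{2,d\}$. In round $t$, the agent sees $\mathcal X_t\subseteq\mathbb R^d$, selects $x_t\in\mathcal X_t$ and observes
$$r_t=\langle x_t,\theta^*\rangle+\varepsilon_t .$$
Let $g_t(\theta)$ be a measurable choice of maximizer of $\langle x,\theta\rangle$ over $\mathcal X_t$. The regret is $\mathcal R(T)=\sum_t\Delta_t$, where $\Delta_t=\langle g_t(\theta^*)-x_t,\theta^*\rangle$.

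**Assumption 3.1.** We have $\|\theta^*\|\le1$, and each $\mathcal X_t$ is a nonempty compact subset of the unit ball. The triple $(\theta^*,\mathcal X_{1:T},\varepsilon_{1:T})$ is drawn before the interaction, independently of the agent's randomness.

This model and that of Xu et al. (2023) are not nested. Theirs allows action-dependent noise and reactive sets. Ours needs no boundedness, centering or martingale property of the noise.

For $\varepsilon\sim\mathcal N(0,\Sigma)$, let $\mathcal R^*(\Sigma)$ be the infimum, over algorithms that know $\Sigma$, of the supremum of $\mathbb E\mathcal R(T)$ over deterministic $\theta^*$ and $\mathcal X_{1:T}$. We write $\sigma_t^2=\operatorname{Var}(\varepsilon_t\mid\varepsilon_{1:t-1})$.

### 3.2 The independent part of the noise

**Definition 3.2.** A diagonal matrix $D\succeq0$ *fits* the interval $I=[a,b]$ if it is supported on $I$ and $u^\top Du\le u^\top\Sigma u$ for all $u$ supported on $[b]$. Let $\mathbb D$ be the set of nonzero sums $D_1+\dots+D_k$, with $k\le d$, whose summands fit pairwise disjoint intervals. Define
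$$\Gamma(\Sigma)=\sup_{D\in\mathbb D}\ \min\Big\{d\sqrt{\operatorname{tr}D},\ \frac{\operatorname{tr}D}{\|D\|}\Big\}.$$
The *memory* of the noise is $p=\max_n\operatorname{rank}\operatorname{Cov}(\varepsilon_{1:n},\varepsilon_{n+1:T})$.

Minimizing over the coordinates of $u$ before $a$ shows that $D$ fits $I$ exactly when $D\preceq\operatorname{Cov}(\varepsilon_I\mid\varepsilon_{1:a-1})$. So, given the past, the noise on $I$ contains independent noise with variances $D_{tt}$. The first term of the minimum is the usual rate for that noise. The second is its effective number of rounds, and it appears because one round costs at most 2.

Since $D_{tt}\le\sigma_t^2$, we always have $\Gamma(\Sigma)\le\min\{T,\,d\sqrt{\sum_t\sigma_t^2}\}$. Independent noise has memory 0. Any time-varying linear readout of a Gauss–Markov process in $\mathbb R^k$ has memory at most $k$.

**Example 3.3.** Let $\varepsilon_t=\nu_t-\nu_{t-1}$ with i.i.d. standard normal $\nu_t$, as when rewards are read from a noisy running total. Here $p=1$ and $\sum_t\sigma_t^2\ge T$. Yet $\Gamma(\Sigma)\asymp d^{4/3}$ for all $T\ge2d^{4/3}$ (Appendix B.5).

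## 4 Warm up: from independent to coupled samples

### 4.1 Algorithmic design

Suppose that on an interval $W$ the agent plays $\bar x_t+s_ty_t$, where the sign $s_t$ selects one of two arms. It wants to measure $\langle\sum_{t\in W}y_t,\theta^*\rangle$. It can draw $u\sim\mathcal N(0,C)$, tilt each $s_t$ toward $u_t$, and compute $\langle u,r\rangle$. The terms $u_ts_ty_t$ then add up coherently, while the noise has second moment $\langle C,\Sigma\rangle$. Because $W$ is not known in advance, we prepare one matrix for each dyadic interval.

**Definition 4.1.** A *code* $C$ assigns to each dyadic interval $I=[a,b]$ a $T\times T$ matrix $C_I\succeq0$ supported on $[b]\times[b]$. Its *uncovered rounds* are $N_I=\{t\in I:(C_I)_{tt}<1\}$. Its cost on $\varepsilon\in\mathbb R^T$ is
$$\operatorname{cost}(C,\varepsilon)=\max\Big(d\sqrt{\textstyle\sum_i\|\varepsilon\|^2_{C_{I_i}}}+\textstyle\sum_i|N_{I_i}|\Big),$$
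where the maximum is over families of at most $d$ disjoint dyadic intervals. We write $C_W=\sum_{I\in\mathcal P(W)}C_I$ and $N_W=\bigcup_{I\in\mathcal P(W)}N_I$.

**Lemma 4.2.** For every $\Sigma\succ0$ there is a code with $\operatorname{tr}C_I\le2T^2/\lambda_{\min}(\Sigma)$ such that any $d$ or fewer disjoint dyadic intervals satisfy
$$d^2\textstyle\sum_i\langle C_{I_i},\Sigma\rangle\le2\Gamma(\Sigma)^2,\qquad\sum_i|N_{I_i}|\le2\Gamma(\Sigma).$$

*Proof.* For $\tau>0$, let $w_\tau(I)$ be the largest trace of a matrix $D$ that fits $I=[a,b]$ and has $\|D\|\le\tau$. Since $\Sigma\succ0$, Slater's condition holds, and Lagrangian duality gives
$$w_\tau(I)=\min_{Q\succeq0}\ \langle Q,\Sigma\rangle+\tau\sum_{t\in I}(1-Q_{tt})_+ ,$$
with $Q$ supported on $[b]\times[b]$. Let $C_I$ be twice a minimizer. Then $\langle C_I,\Sigma\rangle\le2w_\tau(I)$ and $|N_I|\le2w_\tau(I)/\tau$.

Let $\Lambda(\tau)$ be the maximum of $\sum_iw_\tau(I_i)$ over at most $d$ disjoint intervals. This function is continuous and bounded, and it equals $T\tau$ for small $\tau$. Hence we can choose $\tau$ with $\Lambda(\tau)=d^2\tau^2$. The matrix attaining $\Lambda(\tau)$ shows that $d\sqrt{\Lambda(\tau)}=\Lambda(\tau)/\tau\le\Gamma(\Sigma)$, which proves both inequalities. The trace bound follows from $\langle C_I,\Sigma\rangle\le2\Gamma(\Sigma)^2\le2T^2$. ∎

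Fix $\iota\ge\log(100T^2)$. Each round lies in at most $\iota$ dyadic intervals, and $|\mathcal P(W)|\le2\iota$. Given a code, draw independent vectors $u^I\sim\mathcal N(0,C_I)$. Then draw conditionally independent signs $s_t\in\{\pm1\}$ with
$$\mathbb E[s_t\mid(u^I)_I]=\operatorname{clip}_{1/2}\Big(\frac{v_t}{4\iota}\Big),\qquad v_t=\sum_{I:\ t\in I\setminus N_I}\frac{u^I_t}{(C_I)_{tt}}.\tag{4.1}$$
The same signs serve every interval, as the next lemma shows. It is proved in Appendix A.2.

**Lemma 4.3.** Fix an interval $W$ and reals $c_t$, and let $u=\sum_{I\in\mathcal P(W)}u^I$. With probability at least $p_0=1/12288$,
$$\Big|\sum_{t\in W}c_tu_ts_t\Big|\ge\frac1{16\iota}\Big|\sum_{t\in W\setminus N_W}c_t\Big|.$$

### 4.2 Two obstructions

**Why not use the exact posterior?** One might hope that the correct likelihood already extracts everything from $\Sigma$. It does not, because independent draws spread the exploration over all frequencies.

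**Proposition 4.4.** Let $d=1$ and $\beta\in(0,1)$. Let the noise be stationary Gaussian with spectral density $S(\omega)=(1-|\omega|/\pi)^\beta$ with respect to $d\omega/2\pi$ on $[-\pi,\pi]$. Consider TS with prior $\mathcal N(0,1/64)$, the exact likelihood, and a fresh posterior draw in each round. On some instance its expected regret is at least $\sqrt{(1-\beta)T}/64$, whereas $\mathcal R^*(\Sigma)=\widetilde{\mathcal O}(T^{(1-\beta)/2})$.

**Why must the decision sets be oblivious?** An adversary who sees past actions can shift the sets so as to cancel any coupling.

**Proposition 4.5.** Let $d=1$ and $\varepsilon\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$ and all $\Sigma_{tt}\le1$. If decision sets may depend on past actions, every algorithm has expected regret at least $\frac1{32}\sqrt{\sum_t\sigma_t^2}$ on some instance.

Both propositions are proved in Appendix B.4.

## 5 General case: a coupled Thompson sampling algorithm

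### 5.1 Algorithm

`LinCoTS` takes a finite dictionary $\mathscr C$ of codes and a level $\delta\in(0,1)$. Let $\kappa\ge1$ bound the traces of all matrices $C_I$ in the dictionary, and set
$$\iota=\log\frac{100T^2\kappa|\mathscr C|}{\delta},\qquad K=10^6,\qquad\eta=\frac1{K\iota},\qquad J=\Big\lceil\frac{K^2d\iota^2}{\alpha}\Big\rceil,$$
where $\alpha$ depends on the sampler below. We make no attempt to optimize constants.

The algorithm runs in *stages* $h=1,2,4,\dots$, each made of at most $J$ *epochs*. During an epoch it freezes an ellipsoid $\mathcal E=\{\theta:\|\theta-\widehat\theta\|_V\le1\}$, with $V\succeq I_d/4$.

**Posterior sampling.** In each epoch a sampler produces a parameter $\theta^{\rm TS}$ and an interval $W$ of rounds, called the *window*. Put
$$\widehat x_t=g_t(\widehat\theta),\qquad y_t=\tfrac12\big(g_t(\theta^{\rm TS})-\widehat x_t\big),\qquad\bar x_t=\widehat x_t+y_t .$$
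Thus $\bar x_t+s_ty_t$ is greedy either for the sample or for the center. The window is *full* once $\|\sum_{t\in W}y_t\|_{V^{-1}}\ge H$, where $H=20\iota h$. We offer two samplers.

- *Gaussian sampler* ($\alpha=1/L$ with $L=\lceil7\iota\rceil$). Draw $\theta^1,\dots,\theta^L$ independently from $\mathcal N(\widehat\theta,V^{-1})$, and pick one uniformly as $\theta^{\rm TS}$. The window is the whole epoch. It ends after the first round in which it would be full for at least one of the $L$ draws.

- *Feel-good sampler* ($\alpha=1/2$). Take a $1/T$-net $\Theta$ inside the unit ball, with $|\Theta|\le(3T)^d$. Each point has weight 1 when a stage starts. When an epoch starts, delete the points at Euclidean distance more than $1/T$ from $\mathcal E$. Let $Z$ be the remaining weight, and draw $U$ uniformly from $(1,2)$. On seeing $\mathcal X_t$, multiply the weight of each $\theta$ by
$$1+\frac{G_t(\theta)}{16H},\qquad G_t(\theta)=\langle g_t(\theta)-\widehat x_t,\theta\rangle\in[0,2].$$
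The window opens in the first round in which the total weight reaches $UZ$. In that round, $\theta^{\rm TS}$ is drawn in proportion to the weight just gained. The window closes when it is full or the epoch ends. The epoch ends after the first round in which the total weight reaches $2Z$. If $Z=0$, no window opens and the epoch never ends.

**Learning the code.** At the end of a full window, restrict all vectors to the rounds up to $\max W$. Let $X(s)$ have rows $x_t$ before $W$ and rows $\bar x_t+s_ty_t$ on $W$, and put $\bar X=X(0)$. Each code keeps a ridge objective $F_C(\vartheta)$, with minimizer $\vartheta_C$ and Hessian $2A_C$. Call $C$ *usable for* $s$ if
$$|N_W|\le2\iota h\qquad\text{and}\qquad X(s)^\top C_WX(s)\preceq A_C .$$
Codes are drawn by exponential weights with the loss
$$\ell(C,s)=\begin{cases}\min\big\{1,\ \|\varepsilon+X(s)(\theta^*-\vartheta_C)\|^2_{C_W}/h^2\big\}&\text{if $C$ is usable for $s$,}\\ 1/d&\text{otherwise.}\end{cases}$$
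For the signs actually played, the vector inside the norm equals $r-X(s)\vartheta_C$. So the loss of every code is observed.

**Parameter estimation.** A full window yields one measurement, with feature $\zeta=\sum_{t\in W}u_ts_ty_t$. Put
$$z=\frac{\zeta}{\|\zeta\|_{V^{-1}}},\qquad e=\frac{\langle u,r-\bar X\vartheta_C\rangle-\langle\zeta,\widehat\theta\rangle}{\|\zeta\|_{V^{-1}}},\qquad\psi=\operatorname{clip}_4(e).$$
An *update* performs, in this order,
$$\widehat\theta\leftarrow\widehat\theta+\eta\psi V^{-1}z,\qquad V\leftarrow V+\tfrac\eta2\mathbf 1\{|e|\le2\}zz^\top,\qquad\Psi\leftarrow\Psi+\psi^2.\tag{5.1}$$

---

**Algorithm 1** **Lin**ear **Co**upled **T**hompson **S**ampling (`LinCoTS`), stopped after round $T$

1. **for** $h=1,2,4,\dots$ **do**
2. &emsp;Set $\widehat\theta=0$, $V=I_d/4$, $\Psi=0$, $q$ uniform on $\mathscr C$, and $F_C(\vartheta)=\|\vartheta\|^2$ for all $C$
3. &emsp;**for** $j=1,\dots,J$ **do**
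4. &emsp;&emsp;Draw $C\sim q$, then $(u^I)_I$ and $s$ as in (4.1)
5. &emsp;&emsp;Run the sampler for one epoch, playing $\bar x_t+s_ty_t$ on $W$ and $\widehat x_t$ elsewhere
6. &emsp;&emsp;**if** $W$ is full **then**
7. &emsp;&emsp;&emsp;Set $u=\sum_{I\in\mathcal P(W)}u^I$ and $\zeta=\sum_{t\in W}u_ts_ty_t$
8. &emsp;&emsp;&emsp;Obtain signs $s'$ from an independent copy of Line 4, with its own code
9. &emsp;&emsp;&emsp;Call the epoch *accepted* if $C$ is usable for both $s'$ and $-s'$, and *rejected* otherwise
10. &emsp;&emsp;&emsp;If it is accepted and $\|\zeta\|_{V^{-1}}\ge h$, perform the update (5.1)
11. &emsp;&emsp;&emsp;Multiply $q(C')$ by $\exp(-\ell(C',s))$ for every $C'\in\mathscr C$, and normalize
12. &emsp;&emsp;&emsp;Add $\|r-X(s)\vartheta\|^2_{C'_W}$ to $F_{C'}(\vartheta)$ for every $C'\in\mathscr C$
13. &emsp;&emsp;&emsp;If $\Psi>K^2\iota/36$, raise an *alarm* and end the stage

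---

### 5.2 Regret analysis

**Theorem 5.1.** Under Assumption 3.1, with probability at least $1-\delta$, Algorithm 1 with the feel-good sampler satisfies
$$\mathcal R(T)=\mathcal O\Big(\iota^4\big(d+\min_{C\in\mathscr C}\operatorname{cost}(C,\varepsilon)\big)\Big).$$
With the Gaussian sampler, the same bound holds with $\sqrt d\,\iota^6$ in place of $\iota^4$.

*Remark 5.2.* The code in which $C_I$ is the identity on $I$ has cost at most $d\|\varepsilon\|$. For independent noise, the two samplers therefore recover in expectation the rates of Zhao et al. (2023) and Xu et al. (2023), respectively. The Gaussian version makes $L+1$ linear optimizations per round and otherwise runs in time polynomial in $d$, $T$, $\iota$ and $|\mathscr C|$. The feel-good version takes time exponential in $d$.

*Proof sketch of Theorem 5.1.* Negating all $u^I$ and $s$ preserves their law and the feature $\zeta$, but negates the measurement error. The error is thus symmetric for every noise sequence, which keeps $\theta^*$ in $\mathcal E$ until an alarm.

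Acceptance is decided with the independent signs $s'$. This lets us bound the error of the chosen code by the observed loss of an average code. Once $h$ exceeds the best cost divided by $d$, up to logarithms, exponential weights keep the total loss at $\mathcal O(\iota)$. No alarm then occurs, and a determinant argument leaves room for only $\widetilde{\mathcal O}(d)$ epochs. With the feel-good sampler, they cost $\widetilde{\mathcal O}(dh)$ in total. Appendix A gives the full proof. ∎

### 5.3 Minimax optimality

**Theorem 5.3.** For every $\Sigma\succ0$ with memory $p$,
$$d+\frac{\Gamma(\Sigma)}{\min\{\sqrt d,\,1+p\}}\ \lesssim\ \mathcal R^*(\Sigma)\ \lesssim\ \big(d+\Gamma(\Sigma)\big)\log^5\Big(T+\frac{T}{\lambda_{\min}(\Sigma)}\Big).$$

For bounded memory, this determines the minimax regret up to logarithms for all $T\ge d$. In Example 3.3 it is $\widetilde\Theta(d^{4/3})$, although the total variance suggests $d\sqrt T$.

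For stationary noise in fixed dimension, the covariance need not be known. Write $\mathbb E\varepsilon_s\varepsilon_t=\int e^{i\omega(s-t)}d\mu(\omega)$, where $\mu$ is the spectral measure on the circle. Define
$$\mu_N=\inf_\omega\mu\big([\omega-3\pi/N,\ \omega+3\pi/N]\big),\qquad\mathcal S(\mu)=1+\max_{N\in[T]}N^2\mu_N .$$

**Theorem 5.4.** There is a dictionary of size $T^{\mathcal O(\log T)}$, depending only on $T$, with the following property. For every centered stationary Gaussian noise of variance at most one, under Assumption 3.1, Algorithm 1 with the feel-good sampler has regret $\widetilde{\mathcal O}(d^{3/2}\sqrt{\mathcal S(\mu)})$ with probability at least $1-2\delta$. Conversely, every such noise has $\mathcal R^*(\Sigma)\gtrsim\sqrt{\mathcal S(\mu)}$.

The logarithms here involve only $T$ and $1/\delta$. The measure $\mu$ may be singular, and no mixing is required. Both theorems are proved in Appendix B.

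## 6 Conclusion and future work

With oblivious decision sets, correlated Gaussian noise costs as much as the independent noise it contains, up to logarithms and a factor $\min\{\sqrt d,1+p\}$. Coupling the samples across rounds removes the rest. In fixed dimension, this can be done for stationary noise without knowing its law.

We have not determined the exact dependence on $d$ when the memory is large. It is also open whether the rate of Theorem 5.3 can be attained in polynomial time, and whether an action-dependent noise component can be added to the model.

## A Regret analysis of Algorithm 1

### A.1 Clarification of notation

We condition on $(\theta^*,\mathcal X_{1:T},\varepsilon)$ and fix a stage. An epoch is *complete* if the sampler ends it by round $T$. An event is *likely* if its probability is at least $1-e^{-\iota}$.

Let $\mathscr H_j$ contain the history before epoch $j$ and, for the Gaussian sampler, the $L$ draws of that epoch. Let $\mathscr F_j$ also contain the sampler's remaining randomness in epoch $j$. Write $\mathbb E_j$ and $\mathbb P_j$ for conditioning on $\mathscr F_j$.

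Within an epoch, the samplers use neither the rewards nor the signs. Hence completeness is $\mathscr H_j$-measurable. The window, its fullness, the vectors $y_t$ and the matrix $\bar X$ are $\mathscr F_j$-measurable, while Lines 4 and 8 keep their stated laws given $\mathscr F_j$. Since $\|y_t\|_{V^{-1}}\le2$, every window satisfies
$$\Big\|\sum_{t\in W}y_t\Big\|_{V^{-1}}\le H+2.\tag{A.1}$$

For a full window, put $\xi=\langle u,\varepsilon+\bar X(\theta^*-\vartheta_C)\rangle$. Then
$$\langle u,r-\bar X\vartheta_C\rangle=\langle\zeta,\theta^*\rangle+\xi.\tag{A.2}$$
The *flip* negates all $u^I$ and $s$. It preserves the law given $\mathscr F_j$, leaves $C$, $s'$ and $\zeta$ unchanged, and negates $\xi$. Finally, let $\Xi$ be the sum of $\min\{1,\xi^2/h^2\}$ over the accepted epochs of the stage.

### A.2 Proof of supporting lemmata

*Proof of Lemma 4.3.* For $t\in W$ we have $\mathbb E[u_tv_t]=\mathbf 1\{t\notin N_W\}$. So the Gaussian quadratic form $Q=\sum_{t\in W}c_tu_tv_t$ has mean $\sum_{t\in W\setminus N_W}c_t$. By Lemma C.2(i) and (ii), $|Q|\ge|\mathbb EQ|/2$ with probability at least $1/144$. Each $v_t$ has variance at most $\iota$, so clipping occurs in (4.1) with probability at most $2Te^{-2\iota}\le1/288$.

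Condition on vectors $(u^I)_I$ for which $|Q|\ge|\mathbb EQ|/2$ and no clipping occurs. Then $Y=\sum_{t\in W}c_tu_ts_t$ has mean $Q/(4\iota)$. Each centered sign is bounded by $3/2$ and has variance at least $3/4$, so its kurtosis is at most 3. The same then holds for $Y-\mathbb EY$. Therefore
$$\mathbb EY^4\le8(\mathbb EY)^4+24\operatorname{Var}(Y)^2\le24(\mathbb EY^2)^2 .$$
By Lemma C.2(i), $|Y|\ge|\mathbb EY|/2$ with probability at least $3/128$. Finally, $\frac1{288}\cdot\frac3{128}=p_0$. ∎

**Lemma A.1.** Given $\mathscr H_j$, a complete epoch has a full window with probability at least $\alpha$.

*Proof.* This is immediate for the Gaussian sampler. For the feel-good sampler, let $[a,b]$ be the epoch and $t_0$ the first round of the window. Let $w_t(\theta)$ be the weight before the multiplication in round $t$. Then
$$\mathbb P(t_0=t,\ \theta^{\rm TS}=\theta\mid\mathscr H_j)\le\big(w_{t+1}(\theta)-w_t(\theta)\big)/Z .$$
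Call $(t,\theta)$ *late* if $\sum_{k=t}^bG_k(\theta)<4H$. In that case $w_t(\theta)\ge e^{-1/4}w_{b+1}(\theta)$, where $w_{b+1}$ is the weight at the end of the epoch. For each $\theta$, the late rounds form a final segment of $[a,b]$. By telescoping, the drawn pair is late with probability at most
$$(1-e^{-1/4})\sum_\theta\frac{w_{b+1}(\theta)}Z\le(1-e^{-1/4})\cdot2\Big(1+\frac1{8H}\Big)<\frac12 .$$

Suppose that it is not late. We have $\langle y_t,\widehat\theta\rangle\le0$, and $\theta^{\rm TS}$ is within $1/T$ of $\mathcal E$. Thus
$$4H\le2\Big\langle\sum_{t=t_0}^by_t,\ \theta^{\rm TS}-\widehat\theta\Big\rangle\le2\Big\|\sum_{t=t_0}^by_t\Big\|_{V^{-1}}+2 ,$$
so the window becomes full by round $b$. ∎

**Lemma A.2.** Suppose that $\theta^*\in\mathcal E$ in every epoch of the stage. With the feel-good sampler, the regret of the stage is $\mathcal O(HJ)$. With the Gaussian sampler it is $\mathcal O(\sqrt{d\iota}\,HJ)$, provided that two likely events hold in each epoch.

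*Proof.* Outside the window, $\Delta_t=G_t(\theta^*)$. Inside, $\Delta_t$ is at most the sum of the gaps of the two candidate arms. Since $\langle y_t,\theta^{\rm TS}\rangle\ge0$, this gives
$$\Delta_t\le2G_t(\theta^*)+2\langle y_t,\theta^{\rm TS}-\theta^*\rangle.\tag{A.3}$$

*Feel-good sampler.* By (A.1), the last term of (A.3) sums to at most $4(H+2)+2$ over a window. The net point $\theta^\circ$ nearest to $\theta^*$ is never deleted, and the total weight at most triples in each epoch. Hence
$$\sum_t\frac{G_t(\theta^\circ)}{32H}\le\sum_t\log\Big(1+\frac{G_t(\theta^\circ)}{16H}\Big)\le d\log(3T)+J\log3 .$$
Each $G_t$ is 2-Lipschitz, so $\sum_tG_t(\theta^*)=\mathcal O(HJ)$.

*Gaussian sampler.* Put $\gamma=\sqrt d+2\sqrt\iota$. By Gaussian concentration, it is likely that $\|\theta^i-\widehat\theta\|_V\le\gamma$ for all $i$. The last term of (A.3) then sums to at most $2(\gamma+1)(H+2)$ over the epoch.

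Let the epoch start at round $a$. With $\widehat\theta$ frozen, let $b$ be the first round with $\sum_{t=a}^bG_t(\theta^*)\ge2\gamma H$. If there is none, we are done. The vector $v=\sum_{t=a}^b(g_t(\theta^*)-\widehat x_t)$ is determined before the draws. Each draw satisfies $\langle v,\theta^i-\widehat\theta\rangle\ge\|v\|_{V^{-1}}$ with probability at least $0.15$, so it is likely that one of them does. For that draw,
$$2\gamma H\le\langle v,\theta^*\rangle\le\langle v,\theta^i\rangle\le\Big\langle\sum_{t=a}^b(g_t(\theta^i)-\widehat x_t),\ \theta^i-\widehat\theta\Big\rangle\le\gamma\Big\|\sum_{t=a}^b(g_t(\theta^i)-\widehat x_t)\Big\|_{V^{-1}} .$$
Thus the epoch ends by round $b$, and $G_t(\theta^*)$ sums to at most $2\gamma H+2$ over it. ∎

**Lemma A.3.** On a likely event, $\theta^*\in\mathcal E$ in every epoch of the stage, and an alarm implies $\Xi>K^2\iota/2304$.

*Proof.* Let $\Phi=\|\widehat\theta-\theta^*\|_V^2$, which is at most $1/4$ initially. At an update, (A.2) gives $e=a+\bar\xi$, where $a=\langle z,\theta^*-\widehat\theta\rangle$ and $\bar\xi=\xi/\|\zeta\|_{V^{-1}}$. Note that $a^2\le\Phi$ and $|\bar\xi|\le|\xi|/h$. With $\chi=\mathbf 1\{|e|\le2\}$, the update changes $\Phi$ by
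$$-2\eta\psi a+\eta^2\psi^2+\tfrac\eta2\chi(a-\eta\psi)^2\le-2\eta\psi a+\eta\chi a^2+2\eta^2\psi^2 .$$

Split $\psi=\psi_++\psi_-$, where $\psi_\pm=\frac12[\operatorname{clip}_4(a+\bar\xi)\pm\operatorname{clip}_4(a-\bar\xi)]$. Clipping is odd, monotone and 1-Lipschitz, so
$$\psi_+^2\le\psi_+a,\qquad\psi_-^2\le16\min\{1,\xi^2/h^2\}.\tag{A.4}$$
If $\Phi\le1$ and $\chi=1$, then $|\bar\xi|\le3$ and hence $\psi_+=a$. So whenever $\Phi\le1$ we have $\chi a^2\le\psi_+a$, and the change in $\Phi$ is at most
$$-\eta\psi_+a-2\eta\psi_-a+2\eta^2\psi^2 .$$

The flip negates $\psi_-a$ and does not affect whether an update occurs. By Lemma C.1(ii) with $\lambda=4\iota$, it is likely that at all times
$$-2\eta\sum\psi_-a\le\tfrac14+8\iota\eta^2\sum\psi_-^2a^2 .$$
Suppose that $\Phi\le1$ before every update so far. Then $\psi_-^2a^2\le2\psi^2+2\psi_+a$. Since $16\iota\eta\le1/2$, after the latest update we have
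$$\Phi+\tfrac\eta2\sum\psi_+a\le\tfrac12+18\iota\eta^2\Psi.\tag{A.5}$$
Without an alarm the right side is at most 1. The first claim follows by induction.

At an alarm, the right side of (A.5) is at most $36\iota\eta^2\Psi$, so $\sum\psi_+a\le72\iota\eta\Psi\le\Psi/4$. By (A.4), $\Psi\le2\sum\psi_+a+32\,\Xi$. Hence $\Xi\ge\Psi/64>K^2\iota/2304$. ∎

**Lemma A.4.** Let $c^*=\min_{C\in\mathscr C}\operatorname{cost}(C,\varepsilon)$ and $h^*=(1+c^*/d)\sqrt{J/d}$. If $h\ge h^*$, then on three likely events at most $170d\iota$ epochs are rejected and $\Xi\le170\iota$.

*Proof.* All sums below run over the full windows of the stage.

*Step 1: the best code has small loss.* Let $C$ attain $c^*$, and put $\varrho=r-X(s)\vartheta_C$. If $C$ is usable for $s$, then Line 12 increases $\min F_C$ by
$$\min_v\Big(\|v\|^2_{A_C}+\|\varrho-X(s)v\|^2_{C_W}\Big)\ge\min_v\Big(\|X(s)v\|^2_{C_W}+\|\varrho-X(s)v\|^2_{C_W}\Big)\ge\tfrac12\|\varrho\|^2_{C_W}.$$
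The minimum never decreases, and it never exceeds $F_C(\theta^*)\le1+\sum\|\varepsilon\|^2_{C_W}$. The windows consist of at most $2\iota J$ disjoint dyadic intervals. Grouping them $d$ at a time gives $\sum\|\varepsilon\|^2_{C_W}\le(3\iota J/d)(c^*/d)^2$. Since $h\ge h^*$, the usable epochs contribute loss at most $6\iota$.

If $X(s)^\top C_WX(s)\not\preceq A_C$, then $\det A_C$ at least doubles. There are at most $T$ dyadic pieces in all, so $\|A_C\|\le1+T^2\kappa$. Thus this case occurs at most $2d\iota$ times. If $|N_W|>2\iota h$, then some piece of $W$ has $|N_I|>h\ge c^*/d$, which happens for fewer than $d$ windows. The total loss of $C$ is therefore at most $9\iota$.

*Step 2: the average code has small loss.* Put $\bar\ell_j=\sum_{C'}q(C')\ell(C',s)$, with $q$ as at the start of epoch $j$. Lemma C.3 gives $\sum_j\bar\ell_j\le20\iota$. By Lemma C.1(i), it is likely that $\sum_j\mathbb E_j\bar\ell_j\le42\iota$.

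*Step 3: transfer to the chosen code.* Now let $C$ denote the code drawn in Line 4. Given $\mathscr F_j$, the signs $s'$ are independent of $(C,u)$, and both $s'$ and $-s'$ have the law of $s$. Hence
$$\mathbb E_j[\ell(C,s')+\ell(C,-s')]=2\,\mathbb E_j\bar\ell_j .$$
On rejection, one of these two losses equals $1/d$. So $\mathbb P_j(\text{rejected})\le2d\,\mathbb E_j\bar\ell_j$.

Put $\bar\varrho=\varepsilon+\bar X(\theta^*-\vartheta_C)$. Given $\mathscr F_j$, $C$ and $s'$, the variable $\xi$ is centered Gaussian with variance $\|\bar\varrho\|^2_{C_W}$. Moreover, $\bar\varrho$ is the midpoint of the two vectors that define $\ell(C,\pm s')$. On acceptance, Jensen's inequality and convexity of the seminorm give
$$\mathbb E_j\big[\min\{1,\xi^2/h^2\}\mid C,s'\big]\le\min\{1,\|\bar\varrho\|^2_{C_W}/h^2\}\le\ell(C,s')+\ell(C,-s').$$
So the increment of $\Xi$ has conditional mean at most $2\,\mathbb E_j\bar\ell_j$. Two more applications of Lemma C.1(i) finish the proof. ∎

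### A.3 Proof of Theorem 5.1

Consider a stage with $h\ge h^*$. By Lemmata A.3 and A.4, it raises no alarm. We show that it has fewer than $J$ complete epochs, so that it lasts until round $T$.

We first count updates. At most $170\iota$ of them have $|\xi|>h$. Every other update has $|e|\le2$, so it increases $\log\det V$ by $\log(1+\eta/2)\ge\eta/4$. Since $\|z\|^2\le\|\zeta\|^2\le T\|u\|^2$, the sum of $\|z\|^2$ over the stage has expectation at most $T^2\kappa$. By Markov's inequality, it is likely to be at most $T^2\kappa e^\iota$. In that case $\log\det(4V)\le2d\iota$. Hence there are at most $170\iota+8Kd\iota^2$ updates.

Call an epoch *marked* if it is rejected or performs an update. Suppose that the window is full, and condition on $\mathscr F_j$ and $C$. If $|N_W|>2\iota h$, the epoch is rejected. Otherwise,
$$\Big\|\sum_{t\in W\setminus N_W}y_t\Big\|_{V^{-1}}\ge H-4\iota h=16\iota h .$$
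Choose $w$ with $\|w\|_V=1$ that attains this norm, and apply Lemma 4.3 to $c_t=\langle w,y_t\rangle$. With probability at least $p_0$ we get $\|\zeta\|_{V^{-1}}\ge h$, and then the epoch is marked.

By Lemma A.1, each complete epoch is therefore marked with probability at least $\alpha p_0$ given $\mathscr H_j$. By Lemma C.1(i), it is likely that the number $n$ of complete epochs satisfies
$$\alpha p_0n\le2\big(170d\iota+170\iota+8Kd\iota^2\big)+2\iota\le17Kd\iota^2 .$$
Since $K>17/p_0$, we obtain $n<J$.

We used six likely events per stage and at most two per epoch. There are at most $T$ stages and $T$ epochs in total, so all these events hold with probability at least $1-8Te^{-\iota}\ge1-\delta$. Then every stage that is reached has $h\le2h^*$, and Lemma A.3 keeps $\theta^*\in\mathcal E$ throughout.

Summing Lemma A.2 over the stages gives regret $\mathcal O(\iota h^*J)$ for the feel-good sampler and $\mathcal O(\sqrt{d\iota}\,\iota h^*J)$ for the Gaussian sampler. Substituting $J=\mathcal O(d\iota^2)$ and $J=\mathcal O(d\iota^3)$, respectively, proves the theorem. ∎

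## B Minimax analysis

### B.1 A supporting lemma

For the lower bounds, draw $\theta^*\sim\mathcal N(0,\varsigma^2I_d)$ with $\varsigma^2=1/(64d)$. Decision sets that we do not specify equal $\{0\}$. The worst-case expected regret over the unit ball is at least $\mathbb E[\mathcal R(T)\mathbf 1\{\|\theta^*\|\le1\}]$.

Suppose that rewards $r=X\theta^*+\varepsilon$ are collected adaptively, with noise covariance $\Sigma'\succ0$. Given the agent's random seed, each row of $X$ is a function of earlier rewards. So the likelihood is proportional to $\exp(-\frac12\|r-X\theta^*\|^2_{\Sigma'^{-1}})$, and the posterior covariance is
$$\varsigma^2(I+M)^{-1},\qquad M=\varsigma^2X^\top\Sigma'^{-1}X.\tag{B.1}$$

**Lemma B.1.** Let $\Pi$ project onto a coordinate subspace $E$ of dimension $k$. Let $\mathcal X_t$ be a translate of the ball in $E$ with deterministic radius $\rho_t$. Let $\mathscr G$ be a $\sigma$-field that determines $\mathcal X_t$ and $x_t$. Suppose that, given $\mathscr G$, $\Pi\theta^*$ has covariance $\varsigma^2(I_k+M)^{-1}$, where $\mathbb E\operatorname{tr}[M(I_k+M)^{-1}]\le k/16$. Then
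$$\mathbb E\big[\Delta_t\mathbf 1\{\|\theta^*\|\le1\}\big]\ge\frac{\rho_t}{32}\sqrt{k/d}.$$

*Proof.* Let $\bar\theta=\mathbb E[\Pi\theta^*\mid\mathscr G]$. By the law of total variance,
$$\mathbb E\|\bar\theta\|^2=\varsigma^2\,\mathbb E\operatorname{tr}[M(I_k+M)^{-1}]\le\varsigma^2k/16 .$$
Also $\mathbb E\|\Pi\theta^*\|\ge\mathbb E\|\Pi\theta^*\|_1/\sqrt k=\varsigma\sqrt{2k/\pi}$. Hence
$$\mathbb E\Delta_t\ge\rho_t\big(\mathbb E\|\Pi\theta^*\|-\mathbb E\|\bar\theta\|\big)\ge\rho_t\varsigma\sqrt k/2 .$$
We have $\Delta_t\le2\rho_t\|\Pi\theta^*\|$ and $\mathbb P(\|\theta^*\|>1)\le1/64$. By Cauchy–Schwarz, the event $\|\theta^*\|>1$ contributes at most $\rho_t\varsigma\sqrt k/4$. ∎

### B.2 Proof of Theorem 5.3

*Upper bound.* Run Algorithm 1 with $\delta=1/T$, the feel-good sampler, and the single code of Lemma 4.2. There are at most $2T$ dyadic intervals. By Lemma C.2(iii), with probability at least $1-1/T$ all of them satisfy $\|\varepsilon\|^2_{C_I}\lesssim\langle C_I,\Sigma\rangle\log T$. The cost is then $\mathcal O(\Gamma(\Sigma)\sqrt{\log T})$. Theorem 5.1 and $\mathcal R(T)\le2T$ give the bound.

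*The term $d$.* Offer the unit ball in the first $n=\lfloor d/16\rfloor+1$ rounds. Let $\mathscr G$ be generated by the seed and the first $n-1$ rewards. Then $\operatorname{rank}M\le d/16$, and Lemma B.1 gives regret at least $n/32$.

For the remaining terms, fix $D=\sum_jD_j\in\mathbb D$, where $D_j$ fits $I_j$. Put $\lambda_j=\operatorname{tr}D_j$, $\lambda=\operatorname{tr}D$ and $\Gamma_D=\min\{d\sqrt\lambda,\ \lambda/\|D\|\}$.

*The term $\Gamma/(1+p)$.* Keep the $\lfloor d/(32(1+p))\rfloor+1$ summands of largest trace, or all of them if there are fewer. Their sum $D'$ has $\operatorname{tr}D'\ge\lambda/(32(1+p))$. Extend their intervals to the left so that they partition some $[n]$, which preserves fitting. Restrict all matrices to $[n]$.

On each interval, split the noise into its conditional mean given the earlier rounds and an innovation. The innovations are independent, and their covariances dominate the matrices $D_j$. Each conditional mean lies in a fixed subspace of dimension at most $p$, and the first one vanishes. Therefore $u^\top\Sigma u\ge u^\top D'u$ for all $u$ orthogonal to these subspaces, whose total dimension is at most $d/32$. It follows that $D'^{1/2}\Sigma^{-1}D'^{1/2}$ has at most $d/32$ eigenvalues above 1.

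Offer centered balls in $\mathbb R^d$ with radii
$$\rho_t=aD'_{tt}\le1,\qquad a=\min\{1/\|D'\|,\ d/\sqrt{\operatorname{tr}D'}\}.$$
Then $X=D'^{1/2}Y$ for a matrix $Y$ with $\|Y\|_F^2\le a^2\operatorname{tr}D'\le d^2$. So $M$ is dominated by $\varsigma^2Y^\top Y$ plus a matrix of rank at most $d/32$. Weyl's inequality gives $\operatorname{tr}[M(I+M)^{-1}]\le d/32+d/64$. By Lemma B.1, the regret is at least $a\operatorname{tr}D'/32\gtrsim\Gamma_D/(1+p)$.

*The term $\Gamma/\sqrt d$.* If $d=1$, then $D'=D$ above and we are done. Otherwise keep the $\lfloor d/2\rfloor$ largest nonzero summands, or all of them if there are fewer. They carry trace at least $\lambda/3$. Assign to them disjoint coordinate subspaces $E_j$ of dimensions $k_j=\lceil d\lambda_j/(2\lambda)\rceil$, which sum to at most $d$. For $t\in I_j$, offer the centered ball in $E_j$ with radius
$$\rho_t=a_jD_{tt}\le1,\qquad a_j=\min\{1/\|D\|,\ \sqrt{dk_j/\lambda_j}\}.$$

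Let $\mathscr G$ be generated by the seed, the coordinates of $\theta^*$ outside $E_j$, and the rewards up to the end of $I_j$. Given the first two, the rewards before $I_j$ reveal the earlier noise and nothing about the coordinates in $E_j$. The noise on $I_j$ then has a known mean and a covariance $\Sigma'\succeq D_j$. So (B.1) holds on $E_j$ with $\operatorname{tr}M\le\varsigma^2a_j^2\lambda_j\le k_j/64$. By Lemma B.1, the regret on $I_j$ is at least
$$\frac1{32}\min\Big\{\sqrt{\frac{k_j}d}\,\frac{\lambda_j}{\|D\|},\ k_j\sqrt{\lambda_j}\Big\}\ge\frac{\lambda_j}{32}\min\Big\{\frac1{\sqrt d\,\|D\|},\ \sqrt{\frac d{2\lambda}}\Big\}.$$
Here we used $k_j\ge\sqrt{k_j}\ge\sqrt{d\lambda_j/(2\lambda)}$. Summing over $j$ gives regret $\gtrsim\Gamma_D/\sqrt d$. Taking the supremum over $D$ completes the proof. ∎

### B.3 Proof of Theorem 5.4

*The dictionary.* Put $m=\lceil\log_2T\rceil$. The *scales* are the numbers $n\in\{0,1,2,4,\dots\}$ with $2mn<T$, and there are at most $m+1$ of them. For a scale $n$, write $N=2n+1\le T$. Let $\phi_n$ be the $m$-fold convolution of the uniform distribution on $\{-n,\dots,n\}$. It is supported on $[-mn,mn]$, so $\|\phi_n\|^2\ge1/(mN)$. Its Fourier transform
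$$\widehat\phi_n(\omega)=\Big(\frac{\sin(N\omega/2)}{N\sin(\omega/2)}\Big)^m$$
has modulus at most 1 everywhere, and at most $2^{-m}\le1/T$ for $2\pi/N\le|\omega|\le\pi$.

A code is specified by one frequency $\omega_n\in(2\pi/T)\mathbb Z$ on the circle for each scale, so there are at most $T^{m+1}$ codes. For a dyadic interval $I=[a,b]$, put
$$\operatorname{dep}(t)=\min\{t-a,\,b-t\},\qquad Z_n=\{c\in I:\ mn\le\operatorname{dep}(c)\le5mn+2m\}.$$
With $f_{n,c}(t)=\phi_n(t-c)e^{-i\omega_nt}$, define
$$C_I=\sum_nmN\sum_{c\in Z_n}\operatorname{Re}\big(f_{n,c}f_{n,c}^*\big).$$
This matrix is positive semidefinite and supported on $I\times I$. Since $|Z_n|\le6mN$, its trace is polynomial in $T$.

Every round $t\in I$ is covered. If $\operatorname{dep}(t)<2m$, use $n=0$ and $c=t$. Otherwise take the scale with $2mn\le\operatorname{dep}(t)<4mn$. Then $Z_n$ contains every $c$ within $mn$ of $t$, so $(C_I)_{tt}\ge mN\|\phi_n\|^2\ge1$.

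*Upper bound.* Every arc of radius $3\pi/N$ contains an arc of radius $2\pi/N$ centered on the frequency grid. So some code has $\mu([\omega_n-2\pi/N,\,\omega_n+2\pi/N])\le\mu_N$ at every scale. For this code,
$$\langle C_I,\Sigma\rangle=\sum_nmN|Z_n|\int|\widehat\phi_n(\omega-\omega_n)|^2d\mu(\omega)\le\sum_n6m^2N^2(\mu_N+T^{-2})\le12m^3\mathcal S(\mu).$$
By Lemma C.2(iii), its cost is $\widetilde{\mathcal O}(d^{3/2}\sqrt{\mathcal S(\mu)})$ with probability at least $1-\delta$. Now apply Theorem 5.1.

*Lower bound.* Offering the unit ball in the first round forces regret $1/32$, by Lemma B.1 with $M=0$. So it suffices to prove $\mathcal R^*(\Sigma)\gtrsim N\sqrt{\mu_N}$ for $4\le N\le T$ with $\mu_N>0$.

Cut the circle into $k=\lfloor N/4\rfloor$ equal arcs. Each has mass at least $\mu_N$. Put $n=\lfloor k/(8\pi)\rfloor+1$. For a unit vector $u\in\mathbb R^n$, let $f(\omega)=\sum_tu_te^{i(t-1)\omega}$. On each arc $A$,
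$$\frac k{2\pi}\int_A|f|^2\le\inf_A|f|^2+2\int_A|ff'|.$$
By Parseval and Cauchy–Schwarz, $\int|f|^2=2\pi$ and $\int|ff'|\le2\pi(n-1)\le k/4$. Summing over the arcs gives $\sum_A\inf_A|f|^2\ge k/2$. Hence
$$u^\top\Sigma u=\int|f|^2d\mu\ge v,\qquad v=k\mu_N/2\le1 .$$
Offer centered balls in $\mathbb R^d$ of radius $\sqrt{v/n}$ in the first $n$ rounds. Then $\operatorname{tr}M\le\varsigma^2$, and Lemma B.1 gives regret at least $\sqrt{nv}/32\gtrsim N\sqrt{\mu_N}$. ∎

### B.4 Proofs of Propositions 4.4 and 4.5

*Proof of Proposition 4.4.* Arcs centered at $\pi$ give $\mu_N\lesssim N^{-1-\beta}$. So the bound on $\mathcal R^*(\Sigma)$ follows from Theorem 5.4.

For the lower bound, let $\mathcal X_t=[-\rho,\rho]$ with $\rho^2=(1-\beta)/(4T)$. Let $m_t$ be the posterior mean of $\operatorname{sign}\theta^*$ before round $t$. It is a martingale bounded by 1, with $m_1=0$. Under TS, the variables $x_t/\rho-m_t$ are martingale differences of variance at most 1. Expand $m=\sum_{a\ge2}(m_a-m_{a-1})\mathbf 1_{[a,T]}$. Orthogonality of martingale increments gives
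$$\mathbb E\|x\|^2_{\Sigma^{-1}}\le2\rho^2\Big(\operatorname{tr}\Sigma^{-1}+\max_a\|\mathbf 1_{[a,T]}\|^2_{\Sigma^{-1}}\Big).$$

For any $v\in\mathbb R^T$ with Fourier transform $\widehat v$,
$$\|v\|^2_{\Sigma^{-1}}=\max_u\big(2\langle u,v\rangle-u^\top\Sigma u\big)\le\int\frac{|\widehat v|^2}S\frac{d\omega}{2\pi}.$$
Since $\int S^{-1}d\omega/2\pi=1/(1-\beta)$, we get $\operatorname{tr}\Sigma^{-1}\le T/(1-\beta)$. For $v=\mathbf 1_{[a,T]}$, use $1/S\le2$ on $|\omega|\le\pi/2$ and $|\widehat v|^2\le2$ elsewhere. This gives $\|v\|^2_{\Sigma^{-1}}\le2T+2/(1-\beta)$. Therefore $\mathbb EM\le10\rho^2T/(64(1-\beta))\le1/16$. Lemma B.1 gives regret at least $T\rho/32$. ∎

*Proof of Proposition 4.5.* Write $\Sigma=B\operatorname{diag}(\sigma_t^2)B^\top$ with $B$ unit lower triangular. Put $\widetilde x=B^{-1}x$ and $\rho_t=\sigma_t^2/\sqrt{\sum_k\sigma_k^2}$. Offer
$$\mathcal X_t=\sum_{k<t}B_{tk}\widetilde x_k+[-\rho_t,\rho_t],$$
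which depends only on past actions and forces $|\widetilde x_t|\le\rho_t$. By Cauchy–Schwarz, its elements have modulus at most $\sum_k|B_{tk}|\rho_k\le\sqrt{\Sigma_{tt}}\le1$. Moreover, $\|x\|^2_{\Sigma^{-1}}=\sum_t\widetilde x_t^2/\sigma_t^2\le1$, so $M\le1/64$. Lemma B.1 gives regret at least $\sum_t\rho_t/32$. ∎

### B.5 Details of Example 3.3

Here $u^\top\Sigma u=\sum_{t=0}^T(u_{t+1}-u_t)^2$, with $u_0=u_{T+1}=0$.

Let $D\in\mathbb D$ and $\tau=\|D\|\le2$. Test each summand $D_j$ with the vector that equals $\min\{1,(\operatorname{dep}(t)+1)/n\}$ on its interval and zero elsewhere, where $n=\lceil\tau^{-1/2}\rceil$. This gives $\operatorname{tr}D_j\le2/n+2n\tau\le7\sqrt\tau$. Hence
$$\min\{d\sqrt{\operatorname{tr}D},\ \operatorname{tr}D/\tau\}\le\big(d\sqrt{\operatorname{tr}D}\big)^{2/3}(\operatorname{tr}D/\tau)^{1/3}\le7^{2/3}d^{4/3}.$$

Conversely, let $I=[a,b]$ have length $n$, and let $u$ be supported on $[b]$. Cauchy–Schwarz gives $u_t^2\le n\,u^\top\Sigma u$ for $t\in I$. So $n^{-2}$ times the identity on $I$ fits $I$, and in particular $\lambda_{\min}(\Sigma)\ge T^{-2}$. Taking $d$ disjoint intervals of length $n=\lceil d^{1/3}\rceil$ gives $\Gamma(\Sigma)\ge\min\{d\sqrt{d/n},\ dn\}\gtrsim d^{4/3}$.

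## C Auxiliary lemmata

**Lemma C.1.** Let $(Y_j)$ be adapted to a filtration, and let $\bar Y_j$ be the conditional mean of $Y_j$ given the past. Each inequality below holds for all partial sums simultaneously with probability at least $1-e^{-\iota}$.

(i) If $Y_j\in[0,1]$, then $\sum Y_j\le2\sum\bar Y_j+\iota$, and likewise $\sum\bar Y_j\le2\sum Y_j+2\iota$.

(ii) If each $Y_j$ is conditionally symmetric and $\lambda>0$, then $\sum Y_j\le\frac\lambda2\sum Y_j^2+\iota/\lambda$.

*Proof.* Apply Ville's inequality to the exponential supermartingales given by $e^y\le1+2y$ and $e^{-y}\le1-y/2$ on $[0,1]$, and by $\cosh y\le e^{y^2/2}$. ∎

**Lemma C.2.**

(i) If $\mathbb EY^4\le a(\mathbb EY^2)^2<\infty$ with $a\ge1$, then $\mathbb P(|Y|\ge|\mathbb EY|/2)\ge9/(16a)$.

(ii) A polynomial $Q$ of degree at most two in jointly Gaussian variables satisfies $\mathbb EQ^4\le81(\mathbb EQ^2)^2$.

(iii) If $\varepsilon\sim\mathcal N(0,\Sigma)$ and $A\succeq0$, then $\mathbb P(\|\varepsilon\|_A^2>4x\langle A,\Sigma\rangle)\le\sqrt2\,e^{-x}$ for all $x>0$.

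*Proof.* Part (i) is the Paley–Zygmund inequality for $Y^2$. Part (ii) is Gaussian hypercontractivity (Janson, 1997, Chapter 5). For (iii), we may assume $\langle A,\Sigma\rangle>0$. Then $Y=\|\varepsilon\|_A^2/\langle A,\Sigma\rangle$ is a convex combination of $\chi^2_1$ variables, so $\mathbb Ee^{Y/4}\le\sqrt2$ by Jensen's inequality. ∎

**Lemma C.3.** Let $q_1$ be uniform on $\mathscr C$, and let $q_{j+1}\propto q_je^{-\ell_j}$ for losses $\ell_j$ with values in $[0,1]$. Then for every $C\in\mathscr C$,
$$\sum_j\langle q_j,\ell_j\rangle\le2\sum_j\ell_j(C)+2\log|\mathscr C|.$$

*Proof.* In step $j$, the total unnormalized weight is multiplied by at most $\exp(-\langle q_j,\ell_j\rangle/2)$. It starts at $|\mathscr C|$ and is always at least the weight of $C$. ∎
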